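# A Four-Clique Barrier to Exact Diagonal Rescaling of Subsampled Gauss-Newton and Natural Gradient Steps in Real Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ren and Goldfarb compute subsampled Gauss-Newton and natural gradient steps exactly and cheaply, and ask how to combine them with the diagonal rescaling of Adam and AdaGrad. We show that replacing their damping term $\lambda I$ by a general diagonal matrix makes the exact step equivalent to evaluating a 4-clique counting polynomial. Its four vertex classes have sizes $N,N,m,m$, where $m$ is the layer width and $N\le m/4$ is the batch size. The equivalence concerns the approximative (border) complexity of real programs that use $+,-,\times,\div$. For $N\le\sqrt m$ it holds up to constant factors and an additive $O(m^2)$. For larger batches it holds if linear operations are free, up to the further cost of one dense $N\times N$ solve. The proof converts any solver for a sufficiently rich family of structured linear systems into a program that forms their matrices. The barrier is specific to exactness: standard sampling techniques reach any prescribed accuracy with polylogarithmic overhead.

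## 1 Introduction

Diagonal rescaling is the usual way to adapt a first-order method to a neural network (NN). AdaGrad [12] and Adam [17] maintain one scale for each of the $n$ parameters, at a cost of $O(n)$ operations per iteration.

Second-order methods must also solve a linear system. Ren and Goldfarb [21] showed that subsampled Gauss-Newton (GN) and natural gradient (NG) systems with damping $\lambda I$ can be solved exactly at modest cost. The Sherman-Morrison-Woodbury (SMW) formula reduces the system to one with a small Gram matrix, and a product formula gives that matrix from the vectors found in backpropagation. Such steps are now widely used in scientific machine learning (see [15]).

The first research direction proposed in [21] is to combine the two techniques. A natural way to do so, going back to Marquardt [18], is to replace $\lambda I$ by a diagonal matrix. The SMW formula still applies, but the product formula does not. This alone gives no lower bound, because a solver need not form the Gram matrix. The conjugate gradient method, for example, never does.

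### 1.1 Our Contributions

We work with real programs that use the four arithmetic operations and arbitrary constants. The approximative complexity of a problem is the least program size that suffices for every accuracy. Lower bounds for it apply in particular to exact algorithms.

Our main tool, Theorem 1, concerns systems with matrix $X+S(x)$, where $X$ is a free symmetric $N\times N$ matrix and $S$ is a polynomial map of bounded degree. It turns any solver into a program that approximates all of $S(x)$ arbitrarily well. The overhead is a constant factor, plus linear operations for handling the input and for applying a fixed linear map on symmetric matrices.

We apply this to NG for one linear layer and to GN for a scalar-output NN with one logistic hidden layer, with width $m$ and batch size $2\le N\le m/4$. Theorem 2 bounds the approximative complexity of the rescaled step from both sides by that of a 4-clique polynomial. When all operations are counted, the bounds match for $N\le\sqrt m$, up to constant factors and an additive $O(m^2)$. When linear operations are free, they match throughout the range, up to the further cost of a dense solve.

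For a concrete consequence, take $N=\lfloor m^{2/3}\rfloor$. The unscaled step then takes $O(m^{2.25})$ operations. If the exact rescaled step did too, real programs could count the 4-cliques of any $m$-vertex graph with $O(m^{2.92})$ operations (Corollary 1).

These results are reductions, not unconditional superquadratic lower bounds. Sections 5 and 6 show that the barrier disappears if the step may be inexact or the scaling has low rank.

### 1.2 Closely Related Work

Martens, Sutskever and Swersky [19] reduced matrix multiplication to the exact computation of a Hessian diagonal. Dereziński, Epperly and Meyer [10] prove lower bounds for solvers that access the matrix only through matrix-vector products. Our programs have unrestricted access to their inputs.

The closest results are in algebraic complexity, where arguing through multiples of determinants goes back at least to Bürgisser, Karpinski and Lickteig [9]. Andrews [2], building on [3], proved that every nonzero polynomial in the ideal of $N\times N$ minors is as hard, in border multiplicative complexity, as multiplying matrices of order $\Omega(N)$. Such a bound is at most the cost of a dense $N\times N$ solve. In our setting that is no more than the cost of the unscaled step, so it cannot detect the effect of rescaling.

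Bürgisser [8, Proposition 3.4] recovers the Taylor expansion of one implicit function from any multiple of its equation, and notes that Lickteig had found this independently. We borrow the idea of using approximation to handle factors of unknown multiplicity. His general factor theorem, applied to our determinant, would lose a factor polynomial in $N$. Theorem 1 recovers $N(N+1)/2$ functions from one polynomial with only a constant number of gradient evaluations.

The classical algorithm for 4-cliques [13] multiplies an $m\times m^2$ matrix by an $m^2\times m$ matrix, or an equivalent shape, and so uses at least $m^3$ operations. We know of no published truly subcubic algorithm, and a cubic lower bound holds in the tensor network model [4]. Since the related hyperclique hypothesis was recently refuted [14], we state our reductions as inequalities that assume no conjecture.

## 2 Background

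### 2.1 Rescaled steps

We use one mini-batch of size $N$ for both the gradient and the curvature, and omit biases. For NG, the rows of $J\in\mathbb R^{N\times n}$ are the per-example loss gradients and $r=\mathbf 1$, the all-ones vector. For GN with scalar output and least-squares loss, the rows are the gradients of the outputs and $r$ is the residual vector. Given scales $\sigma\in\mathbb R^n_{>0}$, the *rescaled step* is

$$
p=-\Big(\operatorname{Diag}(\sigma)^{-1}+\tfrac1NJ^\top J\Big)^{-1}\tfrac1NJ^\top r
=-\operatorname{Diag}(\sigma)J^\top D^{-1}r,\qquad
D=NI+J\operatorname{Diag}(\sigma)J^\top. \tag{1}
$$

The choice $\sigma=\mathbf 1/\lambda$ gives the step of [21]. Dropping the curvature term gives a diagonally rescaled gradient step.

For a layer with an $m\times m$ weight matrix, row $i$ of $J$ contains the entries of $g_iv_i^\top$, where $v_i$ is the layer's input and $g_i$ is the backpropagated vector. Let $G,V\in\mathbb R^{m\times N}$ have columns $g_i,v_i$, and arrange the layer's scales in $\Sigma\in\mathbb R^{m\times m}$. The layer contributes to $D$ the matrix

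$$
\Gamma(G,V,\Sigma)_{ij}=\sum_{a,b}\Sigma_{ab}\,G_{ai}G_{aj}V_{bi}V_{bj}. \tag{2}
$$

Its part of $p$ is $-\Sigma\odot(G\operatorname{Diag}(y)V^\top)$, where $y=D^{-1}r$ and $\odot$ is the entrywise product. If $\Sigma$ is constant, (2) is a multiple of $(G^\top G)\odot(V^\top V)$, which is the product formula of [21].

We consider two problems. In both, the forward pass has already been performed.

* **NG.** The NN is one linear layer with least-squares loss, and the input is $(G,V,\Sigma)$. Each $g_i$ is a residual, so it can be made arbitrary by the choice of target.
* **GN.** The NN has $m$ inputs, $m$ logistic hidden units and one linear output. The input consists of $V$, the hidden activations $h\in(0,1)^{m\times N}$, the output weights $w$, the residuals $r$ and the scales of both layers. Here $G_{ai}=w_ah_{ai}(1-h_{ai})$. If $V$ has independent columns, every $h$ occurs for some first-layer weights.

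Thus in both problems the realizable inputs contain an open set.

### 2.2 The 4-clique polynomial

Define

$$
K_{N,m}=\sum_{i,j=1}^N\ \sum_{a,b=1}^m C_{ij}\,G_{ai}\bar G_{aj}\,V_{bi}\bar V_{bj}\,\Sigma_{ab}. \tag{3}
$$

There is one matrix of variables for each pair of the four indices. On 0/1 inputs, (3) counts the 4-cliques of a four-partite graph. If $N=m$ and all six matrices equal the adjacency matrix of a simple graph, its value is 24 times the number of 4-cliques. Moreover,

$$
\nabla_CK_{N,m}\big|_{\bar G=G,\ \bar V=V}=\Gamma(G,V,\Sigma),\qquad
\nabla_\Sigma K_{N,m}\big|_{C=\operatorname{Diag}(y),\ \bar G=\bar V=\mathbf 1\mathbf 1^\top}=G\operatorname{Diag}(y)V^\top. \tag{4}
$$

### 2.3 Counting operations

A *program* is a sequence of operations $+,-,\times,\div$ on inputs, real constants and earlier results, in which no divisor is identically zero. The total cost counts all operations. The nonscalar cost does not charge for additions, subtractions or multiplications by constants.

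Let $L(F)$ be the least cost of computing a rational map $F$. Statements about $L$ hold for both measures, with $\chi=1$ for the total cost and $\chi=0$ for the nonscalar cost.

Let $\mathrm M(a,b,c)$ be the total cost of multiplying an $a\times b$ matrix by a $b\times c$ matrix. Fix $\omega\in(2,3]$ with $\mathrm M(k,k,k)=O(k^\omega)$. One may take $\omega=2.372$ [1]. A recent preprint [20] gives any $\omega>9/4$, but we do not need this. Positive definite systems of order $N$ can be solved with $O(N^\omega)$ operations by block elimination without pivoting [7].

**Lemma 1.** *If $\psi$ is a rational function with $L(\psi)\le s$, then $\psi=P/Q$ for polynomials $P$ and $Q\ne0$ of degree at most $2^s$ with $L(P,Q)\le3s+1$.*

*Proof.* Alongside the program, maintain a polynomial $Q\neq0$ such that $Qf$ is a polynomial for every value $f$ available so far. Start with $Q=1$. Linear operations need no update. For a product $f_1f_2$, replace $Q$ by $Q^2$. For a quotient $f_1/f_2$, replace $Q$ by $Q\cdot(Qf_2)$. Each update costs at most two multiplications and at most doubles the largest degree among $Q$ and the polynomials $Qf$. Finally set $P=Q\psi$. ∎

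For a polynomial map $F$, the *approximative complexity* $\underline L(F)$ is the least $s$ such that $F$ is a coefficientwise limit of polynomial maps of cost at most $s$. We use three standard properties.

* **(P1)** If $F_k\to F$ and $\underline L(F_k)\le s$ for all $k$, then $\underline L(F)\le s$. Indeed, by Lemma 1 all the maps involved lie in one finite-dimensional space, in which $\{\underline L\le s\}$ is a closure.
* **(P2)** $\underline L(F,F')\le\underline L(F)+\underline L(F')$ and $\underline L(F\circ F')\le3\underline L(F)+\underline L(F')$. To see this, concatenate approximating programs. In a composition, add a small generic constant to each argument that the outer program reads, so that no divisor becomes identically zero.
* **(P3)** $\underline L(\nabla F)=O(\underline L(F))$ for scalar $F$. The Baur-Strassen theorem [5] states this for $L$, in both measures, and it passes to limits.

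For a rational map $\psi$, such as the step (1), let $\underline T(\psi)$ be the least $s$ such that, on some nonempty open set, $\psi$ is a pointwise limit of rational maps of cost at most $s$.

Lower bounds on $\underline T$ also cover exact algorithms that branch on comparisons, as in pivoting. In a finite computation tree, some path is followed on an open set of inputs. The bounds apply even to algorithms that are correct only on a small ball of well-conditioned inputs. Square roots are not part of the model.

## 3 Our Innovation: recovering a matrix from a solver

Let $D(z)\in\mathbb S^N$ and $a(z),r(z)\in\mathbb R^N$ be polynomial in $z\in\mathbb R^{n_z}$, where $\mathbb S^N$ denotes the real symmetric matrices and $N\ge2$. We study the cost of the single number

$$
\psi(z)=a(z)^\top D(z)^{-1}r(z)
$$

under the following assumptions.

**Assumption 1.** $S:\mathbb R^{n_x}\to\mathbb S^N$ is a polynomial map of degree at most $d$.

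**Assumption 2.** There are affine maps $z_k:\mathbb S^N\times\mathbb R^{n_x}\to\mathbb R^{n_z}$, each coordinate of which depends on at most one variable, such that coefficientwise as $k\to\infty$,

$$
D(z_k(X,x))\to X+S(x),\qquad a(z_k(X,x))\to\mathbf 1,\qquad r(z_k(X,x))\to\mathbf 1.
$$

For example, Assumption 2 holds for $\psi(X,x)=\mathbf 1^\top(X+S(x))^{-1}\mathbf 1$.

We first extract from the solver a multiple of $\det(X+S(x))$. Its other factors are unknown and may have exponential degree. We then show that, whatever they are, the gradient of this multiple near the set $X+S(x)=0$ reveals every entry of $S$.

### 3.1 A multiple of the determinant

**Lemma 2.** *Under Assumptions 1 and 2, there is a nonzero polynomial $Q(X,x)$ such that $Q(Y-S(x),x)$ is divisible by $\det Y$ and*

$$
\underline L(Q)=O\big(\underline T(\psi)+1+\chi n_z\big).
$$

*Proof.* Let $s=\underline T(\psi)$, and let $\psi_k\to\psi$ on an open set $\Omega$, with $L(\psi_k)\le s$. Write $\psi_k=P_k/Q_k$ as in Lemma 1, and scale each pair $(P_k,Q_k)$ so that its coefficient vector has unit norm. A subsequence converges to a pair $(\hat P,\hat Q)\neq(0,0)$ with $\underline L(\hat P,\hat Q)\le3s+3$. On $\Omega$ we have $\hat P=\hat Q\psi$. Hence $\hat Q\ne0$, and

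$$
\hat P\det D=\hat Q\;a^\top\operatorname{adj}(D)\,r \tag{5}
$$

is an identity of polynomials.

Add to each $z_k$ a small constant vector so that $\hat Q(z_k(0,0))\ne0$, while preserving the limits in Assumption 2. Normalize the nonzero pairs $(\hat P\circ z_k,\hat Q\circ z_k)$ and again pass to a convergent subsequence. Its limit $(P,Q)$ is nonzero and satisfies the claimed cost bound by (P1) and (P2). With $Y=X+S(x)$, identity (5) becomes

$$
P\det Y=Q\;\mathbf 1^\top\operatorname{adj}(Y)\mathbf 1.
$$

In particular $Q\ne0$. Read this identity in the variables $(Y,x)$. The determinant of a generic symmetric matrix is irreducible. It does not divide $\mathbf 1^\top\operatorname{adj}(Y)\mathbf 1$, which is nonzero and has degree $N-1$. Therefore it divides $Q(Y-S(x),x)$. ∎

### 3.2 A nonsingular Hessian

Gradients on $\mathbb S^N$ are taken with respect to the trace inner product. Gradient maps of products of polynomials have been studied over $\mathbb C$ by topological methods [11]. Over $\mathbb R$, the fact we need has a direct proof.

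**Lemma 3.** *Let $R$ be a nonzero homogeneous polynomial on $\mathbb S^N$, $N\ge2$, that is divisible by the determinant. Then $\nabla^2R(Y_0)$ is nonsingular for some $Y_0$.*

*Proof.* Let $\nu\ge2$ be the degree of $R$. Fix $C\succ0$ and maximize $|R|$ over the compact set $\{Y\succeq0:\langle C,Y\rangle=1\}$. The maximum is positive, since otherwise homogeneity would make $R$ vanish on an open cone. Because $R$ vanishes at singular matrices, any maximizer $Y$ is positive definite.

Hence $\nabla R(Y)=\mu C$ for some multiplier $\mu$, and Euler's identity gives $\mu=\nu R(Y)\ne0$. After rescaling $Y$, we have $\nabla R(Y)=\pm C$.

Thus the image of $\nabla R$ and its negative together cover the positive definite cone. If $\nabla^2R$ were singular everywhere, Sard's theorem would imply that this image has measure zero. ∎

### 3.3 Computing $S$

Write $S^{\oplus t}$ for the map that evaluates $S$ at $t$ independent inputs.

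**Theorem 1.** *Under Assumptions 1 and 2, for every $t\ge1$,*

$$
\underline L(S^{\oplus t})=O\Big(t\big(\underline T(\psi)+1\big)+\chi\big(t(n_z+n_x)+\mathrm M(N^2,N^2,t)\big)\Big),
$$

*where the constant depends only on $d$. In particular, $\underline L(S)=O(\underline T(\psi)+1)$ for the nonscalar cost.*

*Proof.* Take $Q$ from Lemma 2 and expand

$$
Q(Y-S(x),x)=\sum_{j\ge\nu}R_j(Y,x),\qquad R_\nu\ne0,
$$

where $R_j$ is homogeneous of degree $j$ in $Y$. Each $R_j$ is divisible by $\det Y$, because the determinant is homogeneous. Choose $x_0$ with $R:=R_\nu(\cdot,x_0)\ne0$. By Lemma 3, choose $Y_0$ such that $\mathcal H=\nabla^2R(Y_0)$ is nonsingular. The entries of $x_0$, $S(x_0)$, $Y_0$, $\nabla R(Y_0)$ and $\mathcal H^{-1}$ will be constants of the program.

Write $S(x_0+u)=\sum_{k=0}^dS_k(u)$, with $S_k$ homogeneous of degree $k$. The term $S_0$ is constant. We compute $S_1,\dots,S_d$ in turn.

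Suppose that $S_0(u),\dots,S_{k-1}(u)$ are available. For nonzero constants $\epsilon$ and $\delta$, form

$$
x=x_0+\epsilon\delta u,\qquad X=\epsilon^kY_0-\sum_{j=0}^{k-1}(\epsilon\delta)^jS_j(u).
$$

The terms of order less than $k$ cancel in $X+S(x)$, leaving

$$
X+S(x)=\epsilon^k\big(Y_0+\delta^kS_k(u)+O(\epsilon)\big).
$$

Here $O(\epsilon)$ stands for $\epsilon$ times a polynomial in $(\epsilon,\delta,u)$. Now $\nabla_XQ(X,x)=\sum_{j\ge\nu}\nabla_YR_j(X+S(x),x)$, and $\nabla_YR_j$ is homogeneous of degree $j-1$ in $Y$. Since $k\ge1$, it follows that

$$
\epsilon^{-k(\nu-1)}\nabla_XQ(X,x)=\nabla R\big(Y_0+\delta^kS_k(u)\big)+O(\epsilon).
$$

Define

$$
E_{\epsilon,\delta}(u)=\delta^{-k}\,\mathcal H^{-1}\Big[\epsilon^{-k(\nu-1)}\nabla_XQ(X,x)-\nabla R(Y_0)\Big].
$$

Expanding $\nabla R$ about $Y_0$ gives, coefficientwise in $u$,

$$
\lim_{\delta\to0}\ \lim_{\epsilon\to0}E_{\epsilon,\delta}(u)=S_k(u). \tag{6}
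$$

Carry out this stage for all $t$ inputs together, retaining the results of the earlier stages. By (P3), everything except the application of $\mathcal H^{-1}$ has approximative cost $O(\underline L(Q)+\chi(n_x+N^2))$ per input. Applying $\mathcal H^{-1}$ to $t$ vectors is a single product with a constant matrix of order at most $N^2$, and costs at most $\chi\,\mathrm M(N^2,N^2,t)$.

These bounds do not depend on $\epsilon$ or $\delta$. Hence (P2), (6) and two applications of (P1) give

$$
\underline L\big((S_1,\dots,S_k)^{\oplus t}\big)\le\underline L\big((S_1,\dots,S_{k-1})^{\oplus t}\big)+O\Big(t\,\underline L(Q)+\chi\big(tn_x+\mathrm M(N^2,N^2,t)\big)\Big).
$$

Sum this over $k=1,\dots,d$ and insert the bound of Lemma 2. Subtracting $x_0$ from each input and adding up the $S_k$ take only $O(t(n_x+N^2))$ linear operations. ∎

## 4 Complexity of the Exact Rescaled Step

**Theorem 2.** *Let $2\le N\le m/4$, and let $\underline T=\underline T(p)$ for the NG or the GN problem of Section 2.1. In either cost measure,*

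$$
\underline L(K_{N,m})=O\big(\underline T+m^2+\chi N^4\big)
\qquad\text{and}\qquad
\underline T=O\big(\underline L(K_{N,m})+m^2+N^\omega\big).
$$

*In particular, if also $N\le\sqrt m$, then $\underline T+m^2=\Theta(\underline L(K_{N,m})+m^2)$ with all operations counted. The first bound holds even if only the $(1,1)$ entry of the step for the $m\times m$ layer is required.*

*Proof.* We begin with the second bound. By (4), two gradient evaluations of $K_{N,m}$ supply $\Gamma$ and $G\operatorname{Diag}(y)V^\top$. For GN, the output layer contributes one more matrix of the form (2), with $h$ in place of $G$, an all-ones $V$, and a single nonzero column of scales. The remaining work is the solution of $Dy=r$ and $O(m^2)$ further operations.

Run this computation with programs that approximate $\nabla K_{N,m}$, shifting their arguments as in (P2) and reading only the upper triangle of $D$. On a bounded open set of inputs with $\sigma>0$, the computed matrices converge uniformly to $D\succeq NI$. They are therefore eventually positive definite, and the computed steps converge to $p$.

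For the first bound we verify Assumption 2. By (1), minus the $(1,1)$ entry of the step is $\psi=a^\top D^{-1}r$, where $a_i=\Sigma_{11}G_{1i}V_{1i}$. Put $m'=m-2N-1\ge m/3$. Let $x=(G',V',\Sigma')$, with $G',V'\in\mathbb R^{m'\times N}$ and $\Sigma'\in\mathbb R^{m'\times m'}$, and let

$$
S(x)=\Gamma(G',V',\Sigma').
$$

This map has degree 5. For $X\in\mathbb S^N$, put $X'=X-NI-\mathbf 1\mathbf 1^\top$ and

$$
G=\begin{pmatrix}\mathbf 1^\top\\ G'\\ 0\end{pmatrix},\qquad
V=\begin{pmatrix}\mathbf 1^\top\\ X'+I\\ X'-I\\ V'\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}1&\frac14\mathbf 1^\top&-\frac14\mathbf 1^\top&0\\ 0&0&0&\Sigma'\\ 0&0&0&0\end{pmatrix}. \tag{7}
$$

The row blocks of $\Sigma$ match those of $G$, and its column blocks match the row blocks of $V$. Then $a=\mathbf 1$ and

$$
D=NI+\mathbf 1\mathbf 1^\top+\tfrac14(X'+I)^2-\tfrac14(X'-I)^2+S(x)=X+S(x).
$$

This proves Assumption 2 for NG. The scales in (7) are not all positive. That is harmless, because they are substituted only into the polynomial identity (5).

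For GN, keep $V$ and $\Sigma$ from (7), set $r=\mathbf 1$, and set the scales of the output layer to zero. In the $k$-th affine map take $w=k\mathbf 1$ and $h=G/k$. The backpropagated matrix is then $G-(G\odot G)/k$, which tends to $G$. So Assumption 2 holds again. In both cases $n_z,n_x=O(m^2)$.

Let $N'=\lfloor N/2\rfloor\ge N/3$. To evaluate $K_{N',m'}$, place its matrices $G,\bar G$ side by side in $G'$ and its matrices $V,\bar V$ side by side in $V'$, with a zero column if $N$ is odd. Use its matrix $\Sigma$ as $\Sigma'$. Then

$$
K_{N',m'}=\sum_{i,j\le N'}C_{ij}\,S(x)_{i,N'+j},
$$

which takes $O(N^2)$ further operations.

For any $N_*$, splitting the four index ranges writes $K_{N_*,m}$ as a sum of $t=9\lceil N_*/N'\rceil^2$ zero-padded copies of $K_{N',m'}$. Theorem 1 therefore gives

$$
\underline L(K_{N_*,m})=O\big(t(\underline T(\psi)+m^2)+\chi\,\mathrm M(N^2,N^2,t)\big). \tag{8}
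$$

For $N_*=N$ we have $t\le81$, so the last term is $O(\chi N^4)$. Finally, $\underline T(\psi)\le\underline T$. ∎

For a large graph, many instances share the cost of applying $\mathcal H^{-1}$. This gives a bound on the total cost beyond the range $N\le\sqrt m$. Let $c_4(m)$ be the least total cost of a program that, given the adjacency matrix of any $m$-vertex graph, returns its number of 4-cliques to within $1/3$. As before, the program may use real constants that depend on $m$.

**Corollary 1.** *Let $m\ge64$ and $N=\lfloor m^{2/3}\rfloor$, and count all operations. For the NG or the GN problem,*

$$
c_4(m)=O\big(m^{2/3}\,\underline T+m^{(2\omega+4)/3}\big).
$$

*Consequently, if $\underline T=O(m^{2.25})$, then $c_4(m)=O(m^{2.92})$. If $c_4(m)\ge m^{3-o(1)}$, then $\underline T\ge m^{7/3-o(1)}$.*

*Proof.* Apply (8) with $N_*=m$, so that $t=\Theta(m^{2/3})$. Multiplication in blocks of order $t$ gives

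$$
\mathrm M(N^2,N^2,t)=O\big((N^2/t)^2\,t^\omega\big)=O\big(m^{(2\omega+4)/3}\big),
$$

and this also bounds $tm^2$.

There are only finitely many graphs on $m$ vertices. Hence a single approximating program for $K_{m,m}/24$ is accurate to within $1/3$ on all of them, after a small generic shift of its inputs to avoid division by zero. The two consequences follow on taking $\omega=2.372$, for which $(2\omega+4)/3<2.92$. ∎

## 5 Algorithm for Inexact Rescaled Steps

Theorem 2 concerns programs whose size does not grow with the accuracy. To show that this restriction matters, we adapt the recursive sampling scheme of Kapralov et al. [16], with leverage scores estimated as by Spielman and Srivastava [23]. Randomized preconditioning of GN steps was used earlier in [6]. We claim no novelty for the method.

Let $A=\operatorname{Diag}(\sigma)^{1/2}J^\top$, with rows $a_e^\top$, so that $D=NI+A^\top A$. Put

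$$
\ell=\big\lceil\log_2\big(2+\operatorname{tr}(A^\top A)/N\big)\big\rceil,\qquad k=\lceil c\log(m\ell)\rceil,
$$

where $c$ is a sufficiently large constant. In this section we also allow square roots, comparisons and random sampling.

**Algorithm 1** (Inexact rescaled step with tolerance $\varepsilon\in(0,1)$)

1. Set $\tilde D_0=2^\ell NI$.
2. For $j=1,\dots,\ell$:
   * Factor $\tilde D_{j-1}^{-1}=UU^\top$, and draw $Z\in\mathbb R^{N\times k}$ with independent $\mathcal N(0,1/k)$ entries.
   * Let $\hat\tau_e$ be the squared norm of row $e$ of $A(UZ)$.
   * Keep each $e$ independently with probability $\pi_e=\min\{1,6k\hat\tau_e\}$.
   * Set $\tilde D_j=2^{\ell-j}NI+\sum_{e\text{ kept}}a_ea_e^\top/\pi_e$.
3. Starting from $\hat y=0$, repeat $\hat y\leftarrow\hat y+\frac12\tilde D_\ell^{-1}(r-D\hat y)$ a total of $\lceil\log_{3/2}(1/\varepsilon)\rceil$ times.
4. Return $\hat p=-\operatorname{Diag}(\sigma)J^\top\hat y$.

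**Proposition 1.** *For the NG or the GN problem with $2\le N\le m$, with probability at least $0.99$, Algorithm 1 uses $O\big(m^2N^{\omega-2}(\ell\log(m\ell)+\log(1/\varepsilon))\big)$ operations and*

$$
\|\operatorname{Diag}(\sigma)^{-1/2}(\hat p-p)\|\le\varepsilon\|r\|/\sqrt N.
$$

*Proof.* Let $D_j=2^{\ell-j}NI+A^\top A$. We show by induction that $\frac12D_j\preceq\tilde D_j\preceq\frac32D_j$. This holds for $j=0$ by the choice of $\ell$.

If it holds for $j-1$, then $\frac12D_j\preceq\tilde D_{j-1}\preceq3D_j$. Put $\tau_e=a_e^\top D_j^{-1}a_e$, so that $\sum_e\tau_e\le N$. By chi-square tail bounds, all $\hat\tau_e$ are within a factor 2 of $a_e^\top\tilde D_{j-1}^{-1}a_e$, except with probability $O(m^2)e^{-\Omega(k)}$. In that case $\tau_e/6\le\hat\tau_e\le4\tau_e$.

Given these estimates, $D_j^{-1/2}(\tilde D_j-D_j)D_j^{-1/2}$ is a sum of independent centered symmetric matrices. Each has norm at most $1/k$, and their variances sum to at most $I/k$. By the matrix Bernstein inequality [24], the sum has norm above $1/2$ with probability at most $2Ne^{-3k/28}$. The expected number of kept rows is at most $24kN$, and at most $48kN$ are kept except with probability $e^{-\Omega(k)}$. A union bound over $j$ completes the induction.

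Each iteration of step 3 therefore contracts $\|\hat y-y\|_D$ by a factor $2/3$. Hence

$$
\|A(\hat y-y)\|\le\|\hat y-y\|_D\le\varepsilon\|y\|_D\le\varepsilon\|r\|/\sqrt N,
$$

which is the error bound.

A product of $A$ or $A^\top$ with a vector takes $O(m^2N^{\omega-2})$ operations, since its main cost is one matrix product with dimensions $m,m,N$. The same holds for $\operatorname{tr}(A^\top A)$, which is obtained from $(G\odot G)(V\odot V)^\top$. Each pass of step 2 uses $k$ such products, and $O(kN^\omega)$ operations to form and factor the sampled matrix. Each iteration of step 3 uses two such products. ∎

## 6 Computational Costs of Rescaled Steps

Exactness can be kept if the scales are structured. Suppose that $\Sigma$ is given together with a factorization $\Sigma=\sum_{k=1}^\rho\alpha_k\beta_k^\top$. Then

$$
\Gamma(G,V,\Sigma)=\sum_{k=1}^\rho\big(G^\top\operatorname{Diag}(\alpha_k)G\big)\odot\big(V^\top\operatorname{Diag}(\beta_k)V\big).
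$$

For general $\Sigma$, the identity $\Gamma_{ij}=(g_i\odot g_j)^\top\Sigma(v_i\odot v_j)$ reduces (2) to the product of an $N^2\times m$ matrix with $\Sigma$. The table collects the resulting total costs, with $\omega=2.372$ in the last column.

| Step | Cost | Cost at $N=\lfloor m^{2/3}\rfloor$ |
|---|---|---|
| Damping $\lambda I$, exact [21] | $O(m^2N^{\omega-2})$ | $O(m^{2.25})$ |
| Rank-$\rho$ scales, exact | $O(m^2N^{\omega-2}+\rho mN^{\omega-1})$ | $O(m^{2.25})$ if $\rho\le m^{1/3}$ |
| General scales, tolerance $\varepsilon$ | Proposition 1 | $O(m^{2.25}(\ell\log(m\ell)+\log(1/\varepsilon)))$ |
| General scales, exact | $O(\mathrm M(N^2,m,m)+N^\omega)$ | $O(m^{2.71})$ |

### 6.1 Comparison Between Steps

At $N=\lfloor m^{2/3}\rfloor$, the last row is $O(m^{\omega+1/3})$. If 4-clique counting needs cubic cost in our model, Corollary 1 shows that this row cannot fall below $m^{7/3-o(1)}$. It is then polynomially more expensive than the first row. The upper and lower exponents coincide if the exponent of matrix multiplication is 2.

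The second row shows that scales of rank at most $m/N$ preserve the cost bound of [21]. This includes the rank-one scales of Adafactor [22].

## 7 Summary and Future Research Directions

We have shown that, in approximative real arithmetic, the exact NG and GN steps of Section 2.1 with general diagonal damping are equivalent to a 4-clique polynomial, up to the additive terms in Theorem 2. This covers matrix-free solvers as well as the SMW formula. Unless 4-cliques can be counted by subcubic real programs, the methods of [21] cannot accommodate arbitrary diagonal damping while keeping both their exactness and their cost.

Three questions remain open. The first is whether the term $N^4$ can be removed, which would make the equivalence in total cost hold for larger batches. It arises only from applying $\mathcal H^{-1}$. The second is whether Theorem 1 extends to programs with square roots. The third is the accuracy at which the barrier begins. Our compactness argument gives no value for it, and we claim no lower bound for floating-point computation.
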